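\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of asymptotic normality for the kernel estimator of a right-censored tail index}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\medskip

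\noindent We give a short, self-contained proof of the theorem of \cite{NS21} on the asymptotic normality of their kernel estimator of the tail index of a right-censored Pareto-type distribution. The Kaplan--Meier recursion lets us write the tail index with the same random weights as its estimator. The estimation error is then one martingale plus one bias term, up to two elementary remainders. The weights are never linearized, and no Gaussian approximation or coupling is used. The proof applies to every kernel of bounded variation and needs no lower bound on the rate at which the number of extremes grows.

\section{\textbf{Introduction}}

\subsection{\textbf{Kernel estimation of the tail index from complete data}}

\noindent Consider a sample $X_1,\dots,X_n$ of a non-negative random variable (rv) $X$ with cumulative distribution function (cdf) $F$. The cdf is of Pareto type, with tail index $\gamma_1>0$, if $\Fb:=1-F$ is regularly varying at infinity with index $-1/\gamma_1$. Estimators of $\gamma_1$ use the $k=k_n$ largest observations, where throughout
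\begin{equation}
1<k<n,\qquad k\to\infty,\qquad k/n\to0,\qquad\text{as }n\to\infty. \label{k}
\end{equation}
The estimator of \cite{Hill75} is a weighted sum of the top $k$ log-spacings. \cite{CDM85} smoothed it by inserting a kernel $K$ into the weights, and \cite{NS21} carried this construction over to censored data.

The assumptions $[A1]$--$[A4]$ of the latter paper ask that $K$ be supported by $(0,1]$, non-negative and non-increasing there, of integral one, and bounded together with its first two derivatives. We use only the following consequence of them:
\begin{itemize}
\item $[A]$ $K$ has bounded variation on $(0,1]$ and $\int_0^1K(s)\,ds=1$.
\end{itemize}

\section{\textbf{The censored case and earlier work}}

\noindent Let $Y$ be a non-negative censoring rv with cdf $G$, independent of $X$. One observes $n$ independent copies $(Z_l,\delta_l)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf{1}\{X\le Y\}$. We take $F$ and $G$ continuous, as in \cite{BWW19}. In \cite{NS21} continuity is explicit for $F$, and the sample is treated as free of ties; Remark \ref{atoms} covers atoms of $G$. Both tails follow the model of \cite{Hall82}: as $x\to\infty$,
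\begin{align}
\Fb(x)&=C_1x^{-1/\gamma_1}\bigl(1+D_1x^{-\beta_1}(1+o(1))\bigr),\label{HF}\\
\Gb(x)&=C_2x^{-1/\gamma_2}\bigl(1+D_2x^{-\beta_2}(1+o(1))\bigr),\label{HG}
\end{align}
where $D_1,D_2$ are real and the other constants are positive. Put
\[
\gamma:=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad p:=\frac{\gamma}{\gamma_1}\in(0,1),\qquad C:=C_1C_2,\qquad\beta_*:=\min(\beta_1,\beta_2).
\]
The tail of $Z$ is then $\Hb(x)=\Fb(x)\Gb(x)\sim Cx^{-1/\gamma}$. Write $Z_{1:n}<\dots<Z_{n:n}$ for the ordered observations and $\delta_{(l)}$ for the indicator attached to $Z_{l:n}$. The estimator of \cite{KM58} is
\[
\Fb_n^{KM}(x):=\prod_{l:\,Z_{l:n}\le x}\Bigl(1-\frac{\delta_{(l)}}{n-l+1}\Bigr),\qquad x<Z_{n:n}.
\]

\cite{EFG08} studied Hill's estimator divided by the proportion of uncensored extremes. \cite{WW14} instead weighted the log-spacings by ratios of values of $\Fb_n^{KM}$, and \cite{BWW19} proved that a slight variant of their estimator is asymptotically normal when $p>1/2$. This variant is the case $K\equiv1$ of the estimator of \cite{NS21}.

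Later, \cite{BR23} obtained a central limit theorem for extreme Kaplan--Meier integrals by means of U-statistics, and \cite{BO24} obtained a functional version by means of empirical processes. \cite{GNM25} treated a Nelson--Aalen analogue of the kernel estimator, and \cite{NGM26} a powered and truncated Nelson--Aalen estimator that allows $p\le1/2$. The last two papers rest on weighted Gaussian approximations.

\subsection{The kernel estimator and an identity for its weights}

\noindent Set $z_j:=Z_{n-j:n}$, $d_j:=\delta_{(n-j+1)}$ and
\begin{equation}
S_j:=\prod_{l=j+1}^k\Bigl(1-\frac{d_l}{l}\Bigr)=\frac{\Fb_n^{KM}(z_j)}{\Fb_n^{KM}(z_k)},\qquad1\le j\le k, \label{S}
\end{equation}
so that $0<S_1\le\dots\le S_k=1$. With $g(s):=sK(s)$, the estimator of \citet[equation (2.18)]{NS21} is
\begin{equation}
\widehat\gamma_{1,k}:=\sum_{j=2}^kg(S_{j-1})\log\frac{z_{j-1}}{z_j}. \label{est}
\end{equation}
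Our proof starts from the recursion $S_j-S_{j-1}=S_jd_j/j$, which gives
\begin{equation}
\sum_{j=2}^kg(S_j)\frac{d_j}{j}=\sum_{j=2}^kK(S_j)(S_j-S_{j-1}). \label{key}
\end{equation}
The right side is a Riemann sum for $\int_0^1K=1$. Its error is controlled by the mesh alone, however the points $S_j$ fluctuate. We may therefore center \eqref{est} at $\gamma_1$ times the left side of \eqref{key}. Each log-spacing is then paired with $\gamma_1d_j/j$. For an exact Pareto tail $\Fb$, the differences of these pairs are martingale differences, whatever $G$ may be, and the weights $g(S_j)$ are predictable.

Section \ref{main} states the theorem and compares the proofs. Section \ref{proofs} contains our proof, and the Appendix establishes the two elementary facts that it uses.

\section{\textbf{Main result}}\label{main}

\begin{theorem}\label{T}
Suppose that \eqref{k}, \eqref{HF} and \eqref{HG} hold, that $p>1/2$, and that $\sqrt k\,(k/n)^{\gamma\beta_*}\to\lambda<\infty$. For every kernel satisfying $[A]$,
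\[
\sqrt k\,(\widehat\gamma_{1,k}-\gamma_1)\toD\mathcal N(\lambda m_K,\sigma_K^2),\qquad\text{as }n\to\infty,
\]
where $\sigma_K^2:=\gamma_1^2\int_0^1s^{1-1/p}K^2(s)\,ds$ and
\[
m_K:=-\mathbf 1\{\beta_1\le\beta_2\}\,\beta_1D_1C^{-\gamma\beta_1}\gamma_1^2\int_0^1s^{\beta_1\gamma_1}K(s)\,ds.
\]
\end{theorem}

\begin{remark}
This contains Theorem 3.1 of \cite{NS21}, with the same estimator, mean and variance. Here the kernel may also jump or change sign. Their additional condition for $\lambda=0$, which reads $n=O(k^B)$ in \cite{BWW19}, is not needed. Their second theorem concerns a different, bias-reduced estimator, which we do not consider.
\end{remark}

\subsection{\textbf{Discussion on the methods of proof}}

The original proof expands $g$ to second order around the true survival ratios, and then linearizes the Kaplan--Meier ratios. It uses the exponential representation of log-spacings of \cite{BDGS02}, a coupling of the indicators with independent Bernoulli rv's, and a second-order expansion of $\Prob(\delta=1\mid Z=z)$. The bias is assembled from four terms, and most remainder estimates are referred to \cite{BWW19}. The later approaches recalled above, some of which allow more general tails, first establish a representation or a limit theorem for the product-limit error at the scale $k^{-1/2}$. Identity \eqref{key} removes that step: we need only first-order information on $S_j$, with no rate. The outside tools are the strong law of large numbers, the representation of uniform order statistics by exponential sums, Kolmogorov's inequality for martingales and L\'evy's continuity theorem.

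The martingale ideas are classical. The differences $d_j-\eta_j$ below are the increments, between order statistics, of the counting process martingale of \cite{Aalen78} and \cite{Gill80}. Their sums with predictable weights are one-sample weighted log-rank statistics \citep{ABGK82}. \cite{Gill83} and \cite{Akritas00} used that martingale for ordinary Kaplan--Meier integrals. Step 4 is the product argument of \cite{McLeish74}, applied to the usual exponential martingale of a counting process. Our contribution is the direct reduction of \eqref{est} to such a sum by means of \eqref{key}.

\section{\textbf{Proofs}}\label{proofs}

\subsection{Proof of Theorem \ref{T}}

Sums and products without limits run over $2\le j\le k$. Put
\[
\eta_j:=j\log\frac{\Fb(z_j)}{\Fb(z_{j-1})},\qquad w_j:=\frac{\sqrt k}{j}\,g(S_j),\qquad\mathcal F_j:=\sigma\bigl\{(Z_{l:n},\delta_{(l)}):l\le n-j\bigr\}.
\]
The $\sigma$-fields increase as $j$ decreases. The weight $w_j$ is $\mathcal F_j$-measurable, and $(\eta_j,d_j)$ is $\mathcal F_{j-1}$-measurable.

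Let $m:=\lceil\sqrt k\,\rceil$. For positive random arrays, write $a_j\simeq b_j$ if
\[
\max_{1\le j\le k}\Bigl|\log\frac{a_j}{b_j}\Bigr|=\Op(1)\qquad\text{and}\qquad\max_{m\le j\le k}\Bigl|\log\frac{a_j}{b_j}\Bigr|=\op(1).
\]
This relation is transitive and is preserved by products and fixed powers. Lemma \ref{L} states that
\begin{equation}
z_j\simeq(Cn/j)^\gamma\qquad\text{and}\qquad S_j\simeq(j/k)^p. \label{first}
\end{equation}
In particular, $S_m\toP0$. Moreover, $S_1$ and all the gaps $S_j-S_{j-1}$ are at most
\begin{equation}
h:=\max_{1\le j\le k}S_j/j=\Op(k^{-p}). \label{mesh}
\end{equation}
Let $L$ be the sum of $\sup|K|$ and the total variation of $K$ on $(0,1]$.\medskip

\noindent\textbf{Step 1: decomposition.} Put $r(x):=\log x+\gamma_1\log(\Fb(x)/C_1)$, so that
\[
\log(z_{j-1}/z_j)=\gamma_1\eta_j/j+r(z_{j-1})-r(z_j).
\]
Inserting this into \eqref{est} and using \eqref{key}, we get the exact identity
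\begin{equation}
\sqrt k\,(\widehat\gamma_{1,k}-\gamma_1)=\gamma_1M+B+\gamma_1(R_1+R_2), \label{dec}
\end{equation}
where
\begin{align*}
M&:=\sum w_j(\eta_j-d_j),\\
B&:=\sqrt k\sum g(S_{j-1})\{r(z_{j-1})-r(z_j)\},\\
R_1&:=\sqrt k\,\Bigl\{\sum K(S_j)(S_j-S_{j-1})-1\Bigr\},\\
R_2&:=\sqrt k\sum\{g(S_{j-1})-g(S_j)\}\,\eta_j/j.
\end{align*}
Since $\int_0^1K=1$,
\[
|R_1|\le\sqrt k\,\Bigl\{\int_0^{S_1}|K(s)|\,ds+\sum\int_{S_{j-1}}^{S_j}|K(S_j)-K(s)|\,ds\Bigr\}\le L\sqrt k\,h.
\]
Next, $|g(S_j)-g(S_{j-1})|\le S_j\{|K(S_j)-K(S_{j-1})|+L/j\}$, whence
\[
|R_2|\le L\sqrt k\,h\,(1+\log k)\max_j\eta_j.
\]
Proposition \ref{P}(i) gives $\Prob(\max_j\eta_j>2\log k)\le1/k$. By \eqref{mesh}, both remainders are thus $\Op(k^{1/2-p}\log^2k)=\op(1)$.\medskip

\noindent\textbf{Step 2: the bias.} Put $\alpha:=\beta_1\gamma_1$ and $b:=\lambda\mathbf 1\{\beta_1\le\beta_2\}\gamma_1D_1C^{-\gamma\beta_1}$. By \eqref{HF}, $r(x)=\gamma_1x^{-\beta_1}(D_1+o(1))$ as $x\to\infty$. By \eqref{first} and the assumption on $k$, we have $\min_jz_j=z_k\toP\infty$,
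\[
z_j^{-\beta_1}\simeq C^{-\gamma\beta_1}(k/n)^{\gamma\beta_1}S_j^\alpha\qquad\text{and}\qquad\sqrt k\,(k/n)^{\gamma\beta_1}\to\lambda\mathbf 1\{\beta_1\le\beta_2\}.
\]
Hence $\varepsilon_j:=\sqrt k\,r(z_j)-bS_j^\alpha$ is $\op(1)$ uniformly in $j\ge m$, and $\Op(S_m^\alpha)$ uniformly in $j<m$. So $\max_{1\le j\le k}|\varepsilon_j|=\op(1)$. Now
\[
B=-b\sum g(S_{j-1})(S_j^\alpha-S_{j-1}^\alpha)+\sum g(S_{j-1})(\varepsilon_{j-1}-\varepsilon_j).
\]
The function $g$ has bounded variation and the $S_j$ are ordered. Summation by parts therefore bounds the second sum by a constant times $\max_j|\varepsilon_j|$. The first sum is a Riemann--Stieltjes sum on $[S_1,1]$, where $S_1$ and the mesh are at most $h\toP0$. Consequently
\[
B\toP-b\int_0^1g(s)\,d(s^\alpha)=-b\alpha\int_0^1s^\alpha K(s)\,ds=\lambda m_K.
\]

\noindent\textbf{Step 3: the variance.} Put $f(s):=s^{1-1/p}K^2(s)$ and $v:=\int_0^1f=\sigma_K^2/\gamma_1^2$. The recursion for $S_j$ and \eqref{first} give
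\[
V:=\sum w_j^2d_j=\sum\theta_jf(S_j)(S_j-S_{j-1}),\qquad\text{where }\theta_j:=\frac kjS_j^{1/p}\simeq1.
\]
For $s\in(S_{j-1},S_j]$ we have $0\le f(S_j)\le L^2s^{1-1/p}$, and this bound is integrable on $(0,1]$ because $p>1/2$. Replacing every $\theta_j$ by $1$ thus changes $V$ by at most
\[
\Op(1)\int_0^{S_m}s^{1-1/p}\,ds+\op(1)\int_0^1s^{1-1/p}\,ds=\op(1).
\]
What is left is a Riemann sum for $f$, which is continuous almost everywhere. By dominated convergence, with the same bound, such sums tend to $v$ along every deterministic sequence of partitions whose first point and mesh tend to zero. Since $h\toP0$, it follows that $V\toP v$.\medskip

\noindent\textbf{Step 4: normality.} Define the $\mathcal F_j$-measurable weights
\[
\widetilde w_j:=w_j\,\mathbf 1\Bigl\{w_j^2+\sum_{l=j+1}^kw_l^2d_l\le v+1\Bigr\}.
\]
Considering the smallest $j$ whose indicator equals one, we see that $\sum\widetilde w_j^2d_j\le v+1$. Since $V\toP v$ and $\max_j|w_j|\le L\sqrt k\,h\toP0$, we have $\widetilde w_j=w_j$ for all $j$ with probability tending to one. Fix a real $t$ and put
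\[
\Pi:=\prod(1-it\widetilde w_j)^{d_j}e^{it\widetilde w_j\eta_j}.
\]
Conditioning successively on $\mathcal F_2,\dots,\mathcal F_k$ and using Proposition \ref{P}(iii) gives $\E\Pi=1$. Also $|\Pi|^2=\prod(1+t^2\widetilde w_j^2)^{d_j}\le e^{t^2(v+1)}$. Since $\log(1-ix)=-ix+x^2/2+O(|x|^3)$, with probability tending to one we have
\[
\Pi=\exp\bigl\{itM+t^2V/2+O(V\max\nolimits_j|w_j|)\bigr\}.
\]
Thus $\Pi-e^{itM+t^2v/2}$ is bounded and tends to zero in probability. Taking expectations yields $\E e^{itM}\to e^{-t^2v/2}$, that is, $M\toD\mathcal N(0,v)$. Together with \eqref{dec} and Steps 1 and 2, this proves the theorem.\hfill$\square$\bigskip

\noindent\textbf{Conclusion.} When the kernel estimator is centered with its own Kaplan--Meier weights, its limit law comes from a single martingale, and its bias and variance are limits of Riemann sums. The condition $p>1/2$ makes the mesh of these sums negligible against $k^{-1/2}$ and the variance integral finite. As $V$ depends only on the data, the proof also supplies the consistent estimator $\widehat\gamma_{1,k}^{\,2}V$ of $\sigma_K^2$.

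\section{\textbf{Appendix}}

\begin{proposition}\label{P}
For $1\le j\le k$, $x\ge0$ and every real $\mathcal F_j$-measurable rv $a$,
\begin{enumerate}
\item[(i)] $\Prob(\eta_j>x)\le e^{-x}$;
\item[(ii)] $\E[\eta_j-d_j\mid\mathcal F_j]=0$;
\item[(iii)] $\E[(1-ia)^{d_j}e^{ia\eta_j}\mid\mathcal F_j]=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on the set $I$ of labels of the $n-j$ smallest observations and on $(Z_l,\delta_l)_{l\in I}$. This fixes every $\mathcal F_j$-measurable rv. The only constraint on the other $j$ pairs is that $X_l>z_j$ and $Y_l>z_j$ for $l\notin I$. These $2j$ rv's are therefore still independent, with laws $F$ and $G$ conditioned on $(z_j,\infty)$.

Let $X^*:=\min_{l\notin I}X_l$ and $Y^*:=\min_{l\notin I}Y_l$, and condition on $Y^*$ as well. As $F$ is continuous, $\xi:=j\log\{\Fb(z_j)/\Fb(X^*)\}$ is $j$ times the minimum of $j$ independent standard exponential rv's, so it is standard exponential. The quantity $c:=j\log\{\Fb(z_j)/\Fb(Y^*)\}\ge0$ is now a constant. Since $z_{j-1}=\min(X^*,Y^*)$, almost surely
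\[
\eta_j=\min(\xi,c)\qquad\text{and}\qquad d_j=\mathbf 1\{\xi\le c\}.
\]
This gives (i). Both rv's have conditional mean $1-e^{-c}$, which gives (ii). Finally, (iii) follows from
\[
\int_0^c(1-ia)e^{-(1-ia)x}\,dx+e^{-(1-ia)c}=1.\qedhere
\]
\end{proof}

\begin{lemma}\label{L}
If \eqref{k} holds, $\Fb(x)\sim C_1x^{-1/\gamma_1}$ and $\Gb(x)\sim C_2x^{-1/\gamma_2}$, then $z_j\simeq(Cn/j)^\gamma$ and $S_j\simeq(j/k)^p$.
\end{lemma}

\begin{proof}
The $\Hb(z_j)$ are uniform order statistics. They are jointly distributed as $\Gamma_{j+1}/\Gamma_{n+1}$, where the $\Gamma_j$ are the partial sums of independent standard exponential rv's. Since $\Gamma_{j+1}/j\to1$ almost surely, $\Hb(z_j)\simeq j/n$. In particular $z_k\toP\infty$, and the equivalents of $\Hb$ and $\Fb$ at infinity give
\[
z_j\simeq(Cn/j)^\gamma\qquad\text{and}\qquad\Fb(z_j)/\Fb(z_k)\simeq(j/k)^p.
\]
Put $N_j:=\sum_{l=j+1}^k(\eta_l-d_l)/l$. As $|\log(1-x)+x|\le x^2$ on $[0,1/2]$,
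\[
\Bigl|\log S_j-\log\frac{\Fb(z_j)}{\Fb(z_k)}-N_j\Bigr|\le\sum_{l>j}\frac1{l^2}\le\frac1j.
\]
By Proposition \ref{P}, $N_k,N_{k-1},\dots,N_1$ is a martingale and $\E(\eta_l-d_l)^2\le\E\eta_l^2+1\le3$. Kolmogorov's inequality yields
\[
\Prob\Bigl(\max_{q\le j\le k}|N_j|>x\Bigr)\le\frac{\E N_q^2}{x^2}\le\frac{3}{qx^2},\qquad x>0.
\]
Taking $q=1$ and $q=m$ shows that $S_j\simeq\Fb(z_j)/\Fb(z_k)$, which completes the proof.
\end{proof}

\begin{remark}\label{atoms}
The theorem remains true if $G$ has atoms. With $U$ an independent uniform rv on $(0,1)$, put $X':=X+G(X)$ and $Y':=Y+(1-U)G(Y^-)+UG(Y)$. These rv's are independent and have continuous cdf's. No value moves by more than $1$, so their tails are equivalent to $\Fb$ and $\Gb$. Almost surely the transformation preserves order and only breaks ties between censored observations, so it leaves $d_j$, $\eta_j$ and the products $S_j$ unchanged. Proposition \ref{P} and Lemma \ref{L} therefore still hold, with $\mathcal F_j$ generated by the transformed sample. The second equality in \eqref{S} holds whenever $Z_{n-1:n}<Z_{n:n}$. This event has probability tending to one, because $Z'_{n:n}-Z'_{n-1:n}\toP\infty$. Section \ref{proofs} then applies unchanged.
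\end{remark}

\end{document}
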